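\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\setlist[enumerate]{label=\textup{(\alph*)}}

\begin{document}

\title{A necessary and sufficient condition for the existence of convergent methods for bilevel variational inequality problems}
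\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which lower-level error bounds allow a monotone bilevel variational inequality to be solved by a convergent sequence. Suppose that the distance to the lower-level solution set is at most a multiple of $\rho(\text{dual gap})$. The ergodic means of the iteratively regularized extragradient method, with constant inertia and nonsummable regularization parameters $\eta_k\downarrow0$, converge on all such problems if and only if $\sum_k\eta_k\rho(\eta_k)<\infty$. Our main result is that no other method escapes this condition. For every black-box method, even a randomized one with unlimited memory, there is a single sequence $(\eta_k)$ that satisfies the condition for every $\rho$ that the method can handle. Hence the regularized extragradient method, with parameters fixed in advance, converges on every family of error-bound classes on which any method does. The obstruction appears exactly when the lower-level solution set has dimension between $2$ and $n-1$.
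\\[2mm]
2020 Mathematics Subject Classification: 90C33, 65K15, 47J20, 68Q17.
\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be compact and convex, let $F$ and $H$ be monotone Lipschitz operators, and let
\[
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge0\ \text{ for all } y\in X\}
\]
be the solution set of VIP$(F,X)$. Our subject is the bilevel problem VIP$(H,Q)$:
\begin{equation}\label{eq:prob}
\text{Find } x\in Q \text{ such that } \inner{H(x)}{z-x}\ge 0 \text{ for all } z\in Q.
\end{equation}
Its solution set is denoted by $S$.

Samadi and Yousefian \cite{SY} solve \eqref{eq:prob} by taking extragradient steps \cite{Kor} for $F+\eta_kH$ over $X$. Marques Alves, Chen and Fukuda \cite{ACF} add inertia and call the resulting method IneIREG. For $\eta_k$ of order $k^{-b}$, $0<b<1$, both papers bound the lower- and upper-level dual gaps of the ergodic means by $O(k^{-b})$ and $O(k^{-(1-b)})$. Thus the means approach the set $S$. If $S$ has more than one point, however, they need not settle on any of them, and then no equilibrium has been selected.

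The available convergence theorems for this situation assume a summability condition that couples $(\eta_k)$ to the geometry of the lower level. This raises two questions. Exactly which condition does the regularized method need? And could a method of a different kind do without it?

We answer both in terms of the error bound
\begin{equation}\label{eq:eb}
\dist(x,Q)\le C\rho\big(\Gap(x,F,X)\big)\qquad\text{for all } x\in X.
\end{equation}
The case $\rho(s)=s^{1/\cM}$ is the consequence of weak sharpness used in \cite[Proposition 1.2]{ACF}, and every problem satisfies \eqref{eq:eb} for some $\rho$. Both answers are given by the condition
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\eta_k\,\rho(\eta_k)<\infty .
\end{equation}

\medskip\noindent
{\bf Main contributions.}
\begin{itemize}
\item[(i)] The ergodic means of IneIREG converge on all problems satisfying \eqref{eq:eb} if and only if \eqref{eq:sum} holds (Theorems \ref{the:conv} and \ref{the:div}). For $\rho(s)=s^{1/\cM}$ with $\cM\ge2$, the exact range is $b>\cM/(\cM+1)$. The inertial parameter is constant.
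\item[(ii)] Every black-box method carries an implicit error-bound assumption (Theorem \ref{the:implicit}). This yields our main result, Theorem \ref{the:main}: a family of error bounds admits a convergent method if and only if one nonsummable sequence $\eta_k\downarrow0$ satisfies \eqref{eq:sum} for the whole family. In that case IneIREG is such a method. The same criterion decides whether the solution set of a trilevel problem can be approached at all (Corollary \ref{cor:tri}).
\item[(iii)] The necessity in (ii) holds for each fixed value $2\le\dim Q\le n-1$. For the remaining values of $\dim Q$, and so for all problems in the plane, there is a convergent method that needs no error bound (Theorem \ref{the:dim}).
\end{itemize}

\noindent
{\bf Related works.}
Summability conditions for hierarchical minimization go back to Cabot \cite{Cab} and to Attouch and Czarnecki \cite{AC}. Bo\c t and Csetnek \cite{BC} formulated them for operators through the Fitzpatrick function. The results closest to Theorem \ref{the:conv} are those of Dvurechensky, Marschner, Shtern and Staudigl \cite{DMSS} and of Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH}. They prove weak convergence of averages under conditions of this type, for composite problems in Hilbert space. These conditions are sufficient ones, and they can fail for a bilinear game whatever nonsummable $(\eta_k)$ is used (Remark \ref{rem:fitz}). Trilevel problems are treated in \cite{LSS} under a H\"older error bound at the bottom level.

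On the negative side, particular paths and algorithms of convex optimization are known to oscillate \cite{BP,GGK}. Zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps \cite{ZCXZ}. These results do not say on which classes some method converges in the limit.

We use several known devices: the inertial energy of \cite{AA}, the ergodic Opial argument of \cite{Pas}, moving comparison points as in \cite{Zin}, resisting oracles \cite{NY}, and local smoothing \cite{GN}. Forcing a method to change its answer infinitely often is an idea from learning theory \cite{Gold}. The additional point here is to force this while respecting a prescribed error bound.

\medskip\noindent
{\bf General notation and basic definitions.}
We write $P_K$ for the projection onto a closed convex set $K$, $D_X$ for the diameter of $X$, and $C_H\coloneqq\max_{x\in X}\norm{H(x)}$. The dual gap function of VIP$(G,K)$ is
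\[
\Gap(z,G,K)\coloneqq\sup_{x\in K}\inner{G(x)}{z-x}.
\]
Let $K$ be nonempty, compact and convex, and let $G$ be continuous and monotone. Then the gap is continuous and the solution set of VIP$(G,K)$ is nonempty, compact and convex. By Minty's lemma, it consists of the points $z\in K$ with $\Gap(z,G,K)\le0$.

\begin{definition}[Moduli and error-bound classes]
A \emph{modulus} is a continuous function $\rho\colon\R_+\to\R_+$ that vanishes exactly at $0$ and whose square is concave. The class $\cP(\rho)$ consists of the problems \eqref{eq:prob} that satisfy \eqref{eq:eb} for some constant $C$. A family $\cR$ of moduli is \emph{dominated} if there is a modulus $\rho_0$ such that every $\rho\in\cR$ satisfies $\rho(s)=O(\rho_0(s))$ as $s\downarrow0$.
\end{definition}

The constant $C$ depends on the problem and is not given to any method. A modulus is concave and nondecreasing, and
\begin{equation}\label{eq:mod}
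\rho(cs)\le\max\{1,c\}\rho(s),\qquad \sqrt s=O(\rho(s))\ \text{ on bounded intervals}.
\end{equation}
The function $s^{1/\cM}$ is a modulus for $\cM\ge2$. Error bounds of order $\cM<2$ imply one of order $2$, because $X$ is compact.

\begin{proposition}\label{pro:mod}
\begin{enumerate}
\item Let $(\sigma_m)_{m\ge2}$ be positive numbers tending to $0$. There is a modulus $\rho_\sigma$ such that every nondecreasing $e\colon\R_+\to\R_+$ with $e(\sigma_m)\le2^{-m}$ for all large $m$ satisfies $e\le\rho_\sigma$ near $0$.
\item Every problem belongs to some $\cP(\rho)$, and every countable family of moduli is dominated.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The formula $\rho_\sigma(s)^2\coloneqq\sum_{m\ge2}4^{-m}\min\{1,s/\sigma_{m+1}\}$ defines a modulus. For small $s>0$, let $m$ be the largest index with $\sigma_m\ge s$. It tends to infinity as $s\downarrow0$, so $e(s)\le e(\sigma_m)\le2^{-m}\le\rho_\sigma(s)$. Also $e(0)=0$.

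(b) The bounded function $e(s)\coloneqq\max\{\dist(x,Q)\mid x\in X,\ \Gap(x,F,X)\le s\}$ tends to $0$ with $s$, by compactness. Apply (a) with sufficiently small $\sigma_m$. For a countable family, choose $\sigma_m$ so that its first $m$ members are at most $2^{-m}$ at $\sigma_m$.
\end{proof}

\noindent
{\bf Organization of the paper.}
Section \ref{sec:alg} recalls IneIREG and derives an energy inequality. Section \ref{sec:exact} proves the exact criterion for this method. Section \ref{sec:all} treats arbitrary methods and contains the main theorem. Section \ref{sec:dim} covers the exceptional dimensions, and Section \ref{sec:concl} concludes. Two auxiliary lemmas are in the appendix.

\section{The algorithm and some preliminary results}\label{sec:alg}

Throughout, a \emph{problem} means data satisfying the following assumption.

\begin{assumption}
The set $X\subset\R^n$ is nonempty, compact and convex, and $\Omega\supset X$ is closed and convex. The maps $F,H\colon\Omega\to\R^n$ are monotone and Lipschitz continuous, with constants $L_F,L_H>0$.
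\end{assumption}

\begin{algorithm}[H]
\caption{IneIREG \cite{ACF} with constant inertia and stepsize}\label{alg:main}
\KwInput{$x_0=x_{-1}\in X$, $\alpha\in[0,1)$, $\lambda>0$ and $(\eta_k)$}
\For{$k=0,1,\dots$}{
$w_k=x_k+\alpha(x_k-x_{k-1})$ and $w_k'=P_\Omega(w_k)$\;
$y_k=P_X\big(w_k-\lambda(F(w_k')+\eta_kH(w_k'))\big)$\;
$x_{k+1}=P_X\big(w_k-\lambda(F(y_k)+\eta_kH(y_k))\big)$\;
}
\end{algorithm}

\begin{assumption}\label{assu:par}
\begin{enumerate}
\item The sequence $(\eta_k)$ is a \emph{schedule}: $1\ge\eta_0\ge\eta_1\ge\dots>0$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$.
\item With $L\coloneqq L_F+L_H$,
\[
\kappa\coloneqq\frac{\alpha(1+\alpha)}{(1-\alpha)^2}<\frac{1-\lambda L}{1+\lambda L}.
\]
\end{enumerate}
\end{assumption}

Two comments on these choices follow.
\begin{itemize}
\item[(i)] Any $\alpha\in[0,1/3)$ is allowed if $\lambda$ is small enough. For $\alpha=0$ the condition is $\lambda L<1$. Constant inertia performs best in the experiments of \cite{ACF}, whereas \cite[Assumption 3.1]{ACF} forces the inertia to vanish with $\eta_k$.
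\item[(ii)] We study the weighted and the plain ergodic means
\[
\overline y_k\coloneqq\frac1{\Lambda_k}\sum_{j=0}^{k-1}\eta_jy_j,\qquad
\widetilde y_k\coloneqq\frac1k\sum_{j=0}^{k-1}y_j,\qquad\text{where}\quad\Lambda_k\coloneqq\sum_{j=0}^{k-1}\eta_j .
\]
The first is the average used in \cite{BCCH}, and the second is the one in \cite[Section 3]{ACF}.
\end{itemize}

\subsection{Preliminary results}

This subsection uses only Assumption \ref{assu:par}(b) and $0<\eta_k\le1$. We start from the standard extragradient estimate, with $L_F+\eta_kL_H$ bounded by $L$.

\begin{proposition}[{\cite[Proposition 2.2]{ACF}}]\label{pro:eg}
For all $x\in X$ and $k\ge0$,
\[
\norm{w_k-x}^2-\norm{x_{k+1}-x}^2\ge(1-\lambda^2L^2)\norm{w_k-y_k}^2+2\lambda\inner{F(y_k)+\eta_kH(y_k)}{y_k-x}.
\]
\end{proposition}

Put $d_k\coloneqq x_k-x_{k-1}$, $\widehat x_k\coloneqq x_k+\frac{\alpha}{1-\alpha}d_k$, $\nu\coloneqq1-\lambda^2L^2-\kappa(1+\lambda L)^2>0$ and
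\begin{equation}\label{eq:E}
\begin{aligned}
E_k(x)&\coloneqq\norm{x_k-x}^2-\alpha\norm{x_{k-1}-x}^2+\kappa(1-\alpha)\norm{d_k}^2\\
&=(1-\alpha)\norm{\widehat x_k-x}^2+\frac{\alpha^2}{1-\alpha}\norm{d_k}^2 .
\end{aligned}
\end{equation}
The second line is obtained by completing the square.

\begin{lemma}\label{lem:E}
On $X$, the function $E_k$ is $4D_X$-Lipschitz, $0\le E_k\le2D_X^2$ and $E_0\le(1-\alpha)D_X^2$. For all $x\in X$ and $k\ge0$,
\begin{align}
E_k(x)-E_{k+1}(x)-\nu\norm{w_k-y_k}^2&\ge2\lambda\inner{F(y_k)+\eta_kH(y_k)}{y_k-x}\label{eq:E1}\\
&\ge2\lambda\inner{F(x)+\eta_kH(x)}{y_k-x}.\label{eq:E2}
\end{align}
\end{lemma}
\begin{proof}
The first assertions follow from \eqref{eq:E} and $\kappa<1$. Projections are nonexpansive and $y_k\in\Omega$, so $\norm{x_{k+1}-y_k}\le\lambda L\norm{w_k-y_k}$. Hence
\begin{equation}\label{eq:d}
\norm{d_{k+1}-\alpha d_k}=\norm{x_{k+1}-w_k}\le(1+\lambda L)\norm{w_k-y_k}.
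\end{equation}
Since $\norm{d_{k+1}-\alpha d_k}^2\ge(1-\alpha)(\norm{d_{k+1}}^2-\alpha\norm{d_k}^2)$, we get
\[
(1-\lambda^2L^2)\norm{w_k-y_k}^2\ge\nu\norm{w_k-y_k}^2+\kappa(1-\alpha)\big(\norm{d_{k+1}}^2-\alpha\norm{d_k}^2\big).
\]
Insert this and the identity
\[
\norm{w_k-x}^2=(1+\alpha)\norm{x_k-x}^2-\alpha\norm{x_{k-1}-x}^2+\alpha(1+\alpha)\norm{d_k}^2
\]
into Proposition \ref{pro:eg}. As $\alpha(1+\alpha)+\kappa\alpha(1-\alpha)=\kappa(1-\alpha)$, the result is \eqref{eq:E1}. Monotonicity gives \eqref{eq:E2}.
\end{proof}

\section{Exact convergence analysis of Algorithm \ref{alg:main}}\label{sec:exact}

In this section $\rho$ is a modulus and Assumption \ref{assu:par} holds.

\subsection{Convergence in the summable case}

We control the infeasibility of averages over time windows, without estimating that of individual iterates. For $0\le k<l$, let
\[
\Lambda_{k,l}\coloneqq\sum_{j=k}^{l-1}\eta_j,\qquad
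\overline y_{k,l}\coloneqq\frac1{\Lambda_{k,l}}\sum_{j=k}^{l-1}\eta_jy_j,\qquad
T(k,l)\coloneqq\Lambda_{k,l}\dist(\overline y_{k,l},Q).
\]

\begin{proposition}[\bf Feasibility]\label{pro:T}
For a problem in $\cP(\rho)$, there is a constant $C'$ such that
\[
T(k,l)\le C'\Big(\rho(\eta_k)+\sum_{j=k}^{l-1}\eta_j\rho(\eta_j)\Big)\qquad\text{for all } 0\le k<l.
\]
\end{proposition}
\begin{proof}
Suppose first that $\Lambda_{k,l}\le2$, and let $x\in X$. Since $(\eta_j)$ is nonincreasing and $E_j\ge0$,
\[
\sum_{j=k}^{l-1}\eta_j\big(E_j(x)-E_{j+1}(x)\big)\le\eta_kE_k(x)\le2D_X^2\eta_k .
\]
Multiply \eqref{eq:E2} at index $j$ by $\eta_j$, sum, and use $\sum_{j=k}^{l-1}\eta_j^2\le2\eta_k$. This gives
\[
\Gap(\overline y_{k,l},F,X)\le c\,\eta_k/\Lambda_{k,l},\qquad c\coloneqq D_X^2/\lambda+2C_HD_X .
\]
By \eqref{eq:eb} and \eqref{eq:mod}, $T(k,l)\le C'\rho(\eta_k)$ with $C'\coloneqq C\max\{2,c\}$.

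In general, choose $k=k_0<\dots<k_{r+1}=l$ so that each window $[k_i,k_{i+1})$ has weight $\Lambda_{k_i,k_{i+1}}\le2$, and all but the last have weight at least $1$. This is possible because $\eta_j\le1$. Convexity of $\dist(\cdot,Q)$ gives
\[
T(k,l)\le\sum_{i=0}^rT(k_i,k_{i+1})\le C'\sum_{i=0}^r\rho(\eta_{k_i}).
\]
For $i\ge1$, monotonicity gives $\rho(\eta_{k_i})\le\sum_{j=k_{i-1}}^{k_i-1}\eta_j\rho(\eta_j)$, and the claim follows.
\end{proof}

\begin{theorem}[\bf Sufficiency]\label{the:conv}
Suppose that \eqref{eq:sum} holds. For every problem in $\cP(\rho)$, the sequence $(\overline y_k)$ converges to a point of $S$. Moreover, $\dist(\overline y_k,Q)=O(1/\Lambda_k)$ and
\begin{equation}\label{eq:rate}
-C_H\dist(\overline y_k,Q)\le\Gap(\overline y_k,H,Q)\le\frac{(1-\alpha)D_X^2}{2\lambda\Lambda_k}.
\end{equation}
If $k\eta_k\to\infty$, then $(\widetilde y_k)$ converges to the same point.
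\end{theorem}
\begin{proof}
\emph{Cluster points.} By Proposition \ref{pro:T}, $T(0,k)$ is bounded, which is the distance estimate. The first inequality in \eqref{eq:rate} follows by testing the gap at $P_Q(\overline y_k)$. For $x\in Q$ we have $\inner{F(x)}{y_j-x}\ge0$, so \eqref{eq:E2} gives
\begin{equation}\label{eq:EQ}
\nu\norm{w_j-y_j}^2+2\lambda\eta_j\inner{H(x)}{y_j-x}\le E_j(x)-E_{j+1}(x).
\end{equation}
Summing proves the second inequality. By Minty's lemma, all cluster points of $(\overline y_k)$ lie in $S$. Summing \eqref{eq:E2}, and summing \eqref{eq:EQ} after division by $\eta_j$, we also get
\[
\Gap(\widetilde y_k,F,X)\le\frac{D_X^2}{2\lambda k}+\frac{C_HD_X\Lambda_k}{k},\qquad
\Gap(\widetilde y_k,H,Q)\le\frac{D_X^2}{\lambda k\eta_{k-1}} .
\]
So the cluster points of $(\widetilde y_k)$ lie in $S$ when $k\eta_k\to\infty$.

\emph{Convergence of the energy.} Let $x\in S$. For every $y$,
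\begin{equation}\label{eq:HS}
\inner{H(x)}{y-x}\ge\inner{H(x)}{y-P_Q(y)}\ge-C_H\dist(y,Q).
\end{equation}
Summing \eqref{eq:EQ} over $k\le j<l$ therefore gives $E_l(x)\le E_k(x)+2\lambda C_HT(k,l)$. By Proposition \ref{pro:T} and \eqref{eq:sum}, $\sup_{l>k}T(k,l)\to0$. Thus $\limsup E_k(x)\le\liminf E_k(x)$, and $E_k(x)$ converges.

\emph{Uniqueness of the limit.} Now \eqref{eq:EQ} implies $w_k-y_k\to0$. Then \eqref{eq:d} implies $d_k\to0$, and so $y_k-\widehat x_k\to0$. For $x,x'\in S$, the convergence of $E_k(x)-E_k(x')$ and \eqref{eq:E} show that $\inner{y_k}{x-x'}$ has a limit. Both $\inner{\overline y_k}{x-x'}$ and $\inner{\widetilde y_k}{x-x'}$ have this same limit. If each of $x,x'$ is a cluster point of one of the means, it follows that $\inner{x}{x-x'}=\inner{x'}{x-x'}$, that is, $x=x'$.
\end{proof}

\begin{remark}\label{rem:fitz}
Let $X=[-1,1]^3$ and $F(x)=(x_2,-x_1,0)$, so that $Q$ is a segment. For a normal vector $p=(p_1,p_2,0)\ne0$ to $Q$, the $k$th term in the Fitzpatrick condition of \cite{BCCH} is $\eta_k(|p_1|+|p_2|)$. No schedule satisfies that condition. On the other hand, $\Gap(x,F,X)=|x_1|+|x_2|$, so the problem lies in every $\cP(\rho)$.
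\end{remark}

\subsection{Divergence in the nonsummable case}

\begin{theorem}[\bf Necessity]\label{the:div}
Suppose that $\sum_k\eta_k\rho(\eta_k)=\infty$. There is a problem in $\cP(\rho)$, with $n=3$ and $H$ constant, on which neither $(\overline y_k)$ nor $(\widetilde y_k)$ converges, for any $x_0\in X$ and any $\alpha,\lambda$ satisfying Assumption \ref{assu:par}(b).
\end{theorem}
\begin{proof}
We build a game whose regularized solutions swing between the two ends of $S$, and show that the method follows them.

\emph{Step 1: a smooth inverse of $\rho^2$.} Let $G_0$ be the inverse of $s\mapsto\rho(s)^2+s$. It is convex, increasing and $1$-Lipschitz. Take a smooth probability density $\chi$ supported in $[1,2]$ and set $G(q)\coloneqq\int G_0(\theta q)\chi(\theta)\,d\theta$. Then $G$ is convex, and on $(0,\infty)$ it is smooth with
\[
G_0(q)\le G(q)\le G_0(2q),\qquad 0<G'(q)\le2,\qquad qG''(q)=-\int G_0'(\theta q)\,(\theta^2\chi(\theta))'\,d\theta .
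\]
The last identity follows by substituting $r=\theta q$ in the integral for $G'$ before differentiating. It shows that $qG''(q)$ is bounded. Define $s_\eta>0$ by $G(s_\eta^2)=\eta$. Then $s_\eta\downarrow0$ as $\eta\downarrow0$, and $s_\eta\ge\rho(\eta)/2$.

\emph{Step 2: the problem.} Let $\beta\colon(0,1]\to\R$ be a smooth function, chosen in Step 4, with
\begin{equation}\label{eq:beta}
|\beta(s)|\le\tfrac14,\qquad|s\beta'(s)|\le\tfrac12,\qquad|s^2\beta''(s)|\le\tfrac12 .
\end{equation}
Let $X=\Omega=[-\frac14,\frac14]\times[0,1]^2$, with points $x=(u,s,v)$, and put
\[
p(u,s)\coloneqq s(u-\beta(s)),\qquad q\coloneqq s^2+p^2,\qquad g\coloneqq G\circ q,
\]
where $p(u,0)\coloneqq0$. For $s>0$, write $\omega=u-\beta(s)$, $a=s\beta'(s)$ and $b=s^2\beta''(s)$, all in $[-\frac12,\frac12]$. Then $\partial_sp=\omega-a$ and
\[
\tfrac12\nabla^2q=\begin{pmatrix}s^2&s(2\omega-a)\\ s(2\omega-a)&1+(\omega-a)^2-\omega(2a+b)\end{pmatrix}.
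\]
The determinant is $s^2(1-3\omega^2-\omega b)\ge0$. Hence $q$ and $g$ are convex. Since $\norm{\nabla q}=O(s)$ and $q\ge s^2$, the Hessian $\nabla^2g=G'(q)\nabla^2q+G''(q)\nabla q\nabla q^\top$ is bounded. Thus $\nabla g$ is Lipschitz up to $s=0$, where it vanishes. Define
\[
F(u,s,v)\coloneqq\big(v\nabla g(u,s),\,-g(u,s)\big),\qquad H\coloneqq(0,-1,1).
\]
The map $F$ is Lipschitz. It is monotone because it is the saddle operator of the convex--concave function $vg(u,s)$.

We have $F=0$ when $s=0$. Testing the gap at $(u,s/2,1)$ gives
\[
\gamma\coloneqq\Gap(x,F,X)\ge\tfrac s2\,\partial_sg(u,s/2)\ge g(u,s/2)\ge G_0(s^2/4).
\]
Hence $Q=\{x\in X\mid s=0\}$ and $\dist(x,Q)^2\le4(\rho(\gamma)^2+\gamma)$. By \eqref{eq:mod}, the problem lies in $\cP(\rho)$.

\emph{Step 3: tracking.} When $s_\eta\le1$, put
\[
v_\eta\coloneqq\frac{\eta}{2s_\eta G'(s_\eta^2)},\qquad x^\eta\coloneqq(\beta(s_\eta),s_\eta,v_\eta).
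\]
Convexity of $G$ gives $v_\eta\le s_\eta/2$, so $x^\eta\in X$. The map $F+\eta H$ is the saddle operator of $\mathcal L(u,s;v)\coloneqq-\eta s+v(g(u,s)-\eta)$, and $g(\beta(s_\eta),s_\eta)=\eta$. Using the tangent to $G$ at $s_\eta^2$, we obtain for all $x\in X$
\begin{align*}
\inner{F(x)+\eta H}{x-x^\eta}&\ge\mathcal L(u,s;v_\eta)-\mathcal L(\beta(s_\eta),s_\eta;v)
=-\eta(s-s_\eta)+v_\eta(G(q)-\eta)\\
&\ge-\eta(s-s_\eta)+\frac{\eta(q-s_\eta^2)}{2s_\eta}
=\frac{\eta}{2s_\eta}\big((s-s_\eta)^2+p(u,s)^2\big).
\end{align*}
Since $|\partial_sp|\le1$, we have $p(u,s_\eta)^2\le2\big((s-s_\eta)^2+p(u,s)^2\big)$. Therefore
\begin{equation}\label{eq:key}
\inner{F(x)+\eta H}{x-x^\eta}\ge\tfrac18\,\eta\rho(\eta)\,(u-\beta(s_\eta))^2 .
\end{equation}

The function $\Gamma(s)\coloneqq G(s^2)$ is convex, $v_\eta=(\Gamma/\Gamma')(s_\eta)$, and $(\Gamma/\Gamma')'\le1$. Thus $s_\eta$ and $s_\eta-v_\eta$ are monotone in $\eta$, with values in $[0,1]$. Suppose that $\beta$ equals a constant $\beta_*$ on $[s_{\eta_l},s_{\eta_k}]\subset(0,1]$. Then the polygonal path through $x^{\eta_k},\dots,x^{\eta_l}$ has length at most $3$. Apply \eqref{eq:E1} at index $j$ with $x=x^{\eta_j}$ and sum. By \eqref{eq:key} and the bounds in Lemma \ref{lem:E}, the first coordinates $u_j$ of the points $y_j$ satisfy
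\begin{equation}\label{eq:track}
\sum_{j=k}^{l-1}\eta_j\rho(\eta_j)(u_j-\beta_*)^2\le B\coloneqq\frac4\lambda\big(2D_X^2+12D_X\big).
\end{equation}

\emph{Step 4: choice of $\beta$.} There is an absolute constant $R>1$ such that $\beta$ can pass smoothly between the constants $\frac14$ and $-\frac14$ on any interval $[s/R,s]$ while respecting \eqref{eq:beta}. Indeed, a fixed slowly varying function of $\log s$ does this. Let $(\pi_j)$ denote either of the weight sequences $\pi_j=\eta_j$ and $\pi_j=1$, and let $\Pi_k\coloneqq\sum_{j<k}\pi_j$. Choose integers $k_1<k_1'<l_1<k_2<\cdots$ successively so that $s_{\eta_{k_1}}\le1$ and, for both weight sequences,
\[
\Pi_{k_i}\le\frac{\Pi_{k_i'}}i,\qquad\sum_{j=k_i'}^{l_i-1}\eta_j\rho(\eta_j)\ge i^2,\qquad s_{\eta_{k_{i+1}}}\le\frac{s_{\eta_{l_i}}}R .
\]
Choose $\beta$ satisfying \eqref{eq:beta} and equal to $\beta_i\coloneqq(-1)^i/4$ on $[s_{\eta_{l_i}},s_{\eta_{k_i}}]$ for each $i$. This choice depends only on $\rho$ and the schedule.

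Fix a weight sequence and $i>B$, and put $e_j\coloneqq(u_j-\beta_i)^2\le1$. We claim that some $l\in(k_i',l_i]$ satisfies $\sum_{j=k_i}^{l-1}\pi_je_j\le\Pi_l/i$. Otherwise the finite sequence
\[
\pi_j\big(e_j-i^{-1}\mathbf 1_{\{j\ge k_i'\}}\big),\qquad k_i\le j<l_i,
\]
has nonnegative partial sums. Multiply its terms by the positive nonincreasing numbers $\eta_j\rho(\eta_j)/\pi_j$ and sum by parts. This gives $\sum_{j=k_i}^{l_i-1}\eta_j\rho(\eta_j)e_j\ge i$, contradicting \eqref{eq:track}.

For this $l$, Jensen's inequality gives
\[
\Big(\frac1{\Pi_l}\sum_{j<l}\pi_ju_j-\beta_i\Big)^2\le\frac{\Pi_{k_i}+\Pi_l/i}{\Pi_l}\le\frac2i .
\]
So the first coordinate of each mean has both $\frac14$ and $-\frac14$ as cluster points.
\end{proof}

\begin{corollary}[\bf H\"older error bounds]\label{cor:holder}
Let $\rho(s)=s^{1/\cM}$ with $\cM\ge2$, and let $\eta_k=\eta_0/(k+1)^b$ with $0<b<1$. Each of the two means converges on all of $\cP(\rho)$ if and only if $b>\cM/(\cM+1)$.
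\end{corollary}
\begin{proof}
Here $k\eta_k\to\infty$, and \eqref{eq:sum} reads $b(1+1/\cM)>1$. Apply Theorems \ref{the:conv} and \ref{the:div}.
\end{proof}

\begin{remark}
The optimality gap in \cite[Theorem 3.8]{ACF} lies between $-O(k^{-b/\cM})$ and $O(k^{-(1-b)})$. These bounds balance at $b=\cM/(\cM+1)$, which is the largest exponent for which convergence on $\cP(\rho)$ fails. The wider range $b>1-1/\cM$ in \cite{BCCH} is obtained from the weak sharpness inequality itself, which is stronger than \eqref{eq:eb}. For $\eta_k=1/(k+1)$, condition \eqref{eq:sum} becomes $\int_0^1\rho(s)\,ds/s<\infty$. With this one schedule, $(\overline y_k)$ converges under every H\"older error bound.
\end{remark}

\section{Necessity of the condition for arbitrary methods}\label{sec:all}

Theorem \ref{the:div} leaves open that an adaptive schedule, a cutting-plane scheme or a higher-order method might do better. To exclude this, a small set of problems is enough.

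\begin{definition}[Test problems and local methods]
Fix $n\ge3$. A \emph{test problem} has $X=[0,1]^n$, $\Omega=\R^n$, $H\equiv(0,1,0,\dots,0)$ and $F=\nabla f$, where $f\colon\R^n\to\R$ is convex with $1$-Lipschitz gradient.

At step $k\ge0$, a \emph{local method} produces an output $z_k\in\R^n$ and a query $q_k\in\R^n$. These are arbitrary functions of a random seed and of the germs of $f$ at $q_0,\dots,q_{k-1}$. We require only that they be measurable in the seed for each $f$. The method \emph{solves} the problem if $(z_k)$ converges to a point of $S$ with probability greater than $2/3$.
\end{definition}

Thus, for a fixed seed, two functions that agree near the first $k$ queries of one run produce the same $z_j$ and $q_j$ for all $j\le k$. The method sees exact values of $f$ and of all its existing derivatives, and its computations are unrestricted. Methods with inner loops are included, by repeating the latest output.

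\begin{theorem}[\bf The implicit error bound of a method]\label{the:implicit}
Let $2\le d\le n-1$. For every local method there is a modulus $\rho_0$ with the following property. If $\rho$ is a modulus and the method solves all test problems in $\cP(\rho)$ with $\dim Q=d$, then $\rho\le\rho_0$ near $0$.
\end{theorem}

Here is the idea for $n=3$. The set $Q$ is a trapezoid in a plane that the method never hits. Its bottom edge is slightly tilted, so the method must eventually approach the lower corner. We then cut off a thin sliver that reverses the tilt, using a penalty too weak to affect the earlier queries, and repeat. The width of each sliver is ours to choose, while the method dictates how weak its penalty must be. These dictated weights define $\rho_0$. If $\rho$ exceeds $\rho_0$ at arbitrarily small scales, all cuts can be placed at scales where $\rho$ permits them.

\subsection{A family of test problems}

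In this subsection and the next, $x_i$ denotes the $i$th coordinate of $x$, and likewise for $y$ and $p$. For $t\in(0,1)$, define
\begin{equation}\label{eq:psi}
I_j(t)\coloneqq2^{-j}\big[\lfloor2^jt\rfloor,\lfloor2^jt\rfloor+1\big],\qquad
\psi_t(r)\coloneqq\sup_{j\ge0}2^{-j}\dist(r,I_j(t)).
\end{equation}
This convex function vanishes only at $t$, but its values away from $t$ depend on only finitely many binary digits of $t$; see Lemma \ref{lem:psi}.

A \emph{pattern} $P$ is a nonempty finite or infinite sequence of pairs $(m_i,\tau_i)$, with integers $2\le m_1<m_2<\cdots$ and rationals $1=\tau_1\ge\tau_2\ge\dots>0$. Put $\delta_i\coloneqq2^{-m_i}$ and
\[
h_i(u)\coloneqq\sum_{j<i}\delta_j+\begin{cases}\delta_iu,&i\text{ odd},\\ \delta_i(1-u),&i\text{ even},\end{cases}
\qquad \ell_i(x)\coloneqq h_i(x_1)-x_2 .
\]
Each $\ell_i$ is affine and $2$-Lipschitz, and $\ell_i(x)\le1+2\norm x$. On $[0,1]$ the functions $h_i$ increase with $i$, and their supremum $h$ satisfies $h\le\frac12$ and $h-h_i\le2\delta_i$. Define
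\begin{align*}
g_{t,P}(x)&\coloneqq\max\Big\{\psi_t(x_3),\ \sup_i\tau_i\ell_i(x),\ |x_{d+2}|,\dots,|x_n|\Big\},\\
f_{t,P}(x)&\coloneqq\min_{p\in\R^n}\big\{g_{t,P}(p)+\tfrac12\norm{x-p}^2\big\}.
\end{align*}
The absolute values are absent if $d=n-1$. Write $p_{t,P}(x)$ for the minimizer. By Lemma \ref{lem:moreau}, $f_{t,P}$ defines a test problem with $\min f_{t,P}=0$ and
\[
Q=\{x\in X\mid x_2\ge h(x_1),\ x_3=t,\ x_j=0\text{ for }j\ge d+2\},\qquad\dim Q=d.
\]
If $P$ has finite length $i$, every point of $S$ has first coordinate $c_i$, where $c_i=0$ for odd $i$ and $c_i=1$ for even $i$.

\begin{lemma}\label{lem:class}
The problem defined by $f_{t,P}$ lies in $\cP(\rho)$ if $P$ is finite, or if $P$ is infinite and
\begin{equation}\label{eq:good}
\rho(\tau_{i+1}\delta_i)\ge\delta_i\qquad\text{for all } i\ge1.
\end{equation}
\end{lemma}
\begin{proof}
We omit the subscripts $t,P$. Let $x\in X\setminus Q$, $\gamma\coloneqq\Gap(x,F,X)>0$, $y\coloneqq(x+P_Q(x))/2$ and $p\coloneqq p(y)$. By convexity,
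\[
\gamma\ge\inner{\nabla f(y)}{x-y}=\inner{\nabla f(y)}{y-P_Q(x)}\ge f(y).
\]
Hence $g(p)\le\gamma$ and $\norm{y-p}\le\sqrt{2\gamma}$. As $y-p\in\partial g(p)$ and $g$ is $1$-Lipschitz in its third variable, $|y_3-p_3|\le1$ and so $|p_3-t|\le2$. Lemma \ref{lem:psi}(a) now gives $|p_3-t|\le\sqrt{8\gamma}$. Also $|p_j|\le\gamma$ for $j\ge d+2$. Since the gap is bounded on $X$, it follows that
\[
\tfrac12\dist(x,Q)=\dist(y,Q)\le\max\{h(y_1)-y_2,0\}+O(\sqrt\gamma),
\]
uniformly in $x$. Moreover, $\ell_i(y)\le\gamma/\tau_i+3\sqrt\gamma$ for every $i$.

If $P$ is finite, take $i$ to be its length. Then $h=h_i$, so $\dist(x,Q)=O(\sqrt\gamma)=O(\rho(\gamma))$.

If $P$ is infinite, let $i$ be the least index with $\delta_i\le\rho(\gamma)$. Then
\[
h(y_1)-y_2\le2\rho(\gamma)+\gamma/\tau_i+3\sqrt\gamma .
\]
If $i=1$, then $\gamma/\tau_i=\gamma$. Otherwise $\rho(\gamma)<\delta_{i-1}\le\rho(\tau_i\delta_{i-1})$. Thus $\gamma<\tau_i\delta_{i-1}$, and concavity gives
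\[
\rho(\gamma)\ge\frac{\gamma}{\tau_i\delta_{i-1}}\,\rho(\tau_i\delta_{i-1})\ge\frac\gamma{\tau_i}.
\]
In both cases \eqref{eq:mod} yields $\dist(x,Q)=O(\rho(\gamma))$, uniformly in $x$.
\end{proof}

\begin{lemma}\label{lem:hide}
For every local method there is $t\in(0,1)$ such that, for every finite pattern $P$, the run on $f_{t,P}$ almost surely satisfies $g_{t,P}(p_{t,P}(q_k))>0$ for all $k$.
\end{lemma}
\begin{proof}
Consider the third coordinate of $q_k$ in the run on $f_{t',P}$, where $t'\in(0,1)$ is rational, $P$ is finite and $k\ge0$. These are countably many random variables, each with at most countably many atoms. Choose an irrational $t\in(0,1)$ that is an atom of none of them, and fix a finite pattern $P$.

If $x_3\ne t$, then $p\coloneqq p_{t,P}(x)$ satisfies $p_3\ne t$. Otherwise, moving $p_3$ a small distance $\theta$ towards $x_3$ would lower $\frac12\norm{x-p}^2$ by $|x_3-t|\theta-\theta^2/2$. By Lemma \ref{lem:psi}(b), it would raise $g_{t,P}$ by only $o(\theta)$, contradicting minimality. Since $g_{t,P}(p)\ge\psi_t(p_3)$, it remains to show that almost surely no query lies in the hyperplane $\{x_3=t\}$.

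Suppose that, for some seed, $q_k$ is the first query in this hyperplane. The points $p_{t,P}(q_j)$, $j<k$, lie in $U\coloneqq\{x\mid|x_3-t|>\varepsilon\}$ for some $\varepsilon>0$. By Lemma \ref{lem:psi}(c), $g_{t',P}=g_{t,P}$ on $U$ for some rational $t'$. By Lemma \ref{lem:moreau}, $f_{t',P}=f_{t,P}$ near $q_0,\dots,q_{k-1}$. So the run on $f_{t',P}$ has the same query $q_k$, with third coordinate $t$. By the choice of $t$, such seeds lie in a countable union of null sets.
\end{proof}

\subsection{Proof of Theorem \ref{the:implicit}}

\begin{proof}
Fix $t$ from Lemma \ref{lem:hide} and omit it from the notation. The problems with finite patterns lie in every class $\cP(\rho)$. If the method fails on one of them, the assertion is vacuous. We therefore assume that it solves them all.

\emph{Step 1: freezing a run.} Let $P$ be a finite pattern of length $i$. For all large $k$, the first coordinate of $z_k$ is at distance less than $1/3$ from $c_i$ with probability greater than $2/3$. Fix such an index $k(P)\ge i$. By Lemma \ref{lem:hide}, we can choose a rational $\tau(P)\in(0,\tau_i]$ so small that the following event $A(P)$, for the run on $f_P$, still has probability greater than $2/3$:
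\begin{itemize}
\item the first coordinate of $z_{k(P)}$ is at distance less than $1/3$ from $c_i$, and
\item the points $p_P(q_j)$, $j<k(P)$, lie in the open set
\[
U_P\coloneqq\{x\mid g_P(x)>\tau(P)(1+2\norm x)\}.
\]
\end{itemize}
Let $P'$ extend $P$, with $\tau_{i+1}=\tau(P)$. Each additional term $\tau_j\ell_j(x)$ is at most $\tau(P)(1+2\norm x)$, so $g_{P'}=g_P$ on $U_P$. By Lemma \ref{lem:moreau}, on the event $A(P)$ the runs on $f_P$ and $f_{P'}$ have the same output $z_{k(P)}$.

\emph{Step 2: every choice of scales defeats the method.} An increasing sequence $2\le m_1<m_2<\cdots$ \emph{generates} a pattern by the rule $\tau_1=1$, $\tau_{i+1}=\tau(P_i)$, where $P_i$ consists of the first $i$ pairs. Let $P$ be generated by an infinite sequence. Each event $A(P_i)\cap A(P_{i+1})$ has probability greater than $1/3$. Hence infinitely many of them occur with probability at least $1/3$. On each of them, the run on $f_P$ satisfies
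\[
\norm{z_{k(P_i)}-z_{k(P_{i+1})}}>1/3 .
\]
Since $k(P_i)\to\infty$, the outputs diverge with probability at least $1/3$. So the method does not solve the problem defined by $f_P$.

\emph{Step 3: the modulus.} For $m\ge2$, let
\[
\sigma_m\coloneqq2^{-m}\min\{\tau(P)\mid P\text{ is generated by a finite sequence ending in }m\}.
\]
There are finitely many such sequences, so $0<\sigma_m\le2^{-m}$. Let $\rho_0\coloneqq\rho_\sigma$ be given by Proposition \ref{pro:mod}(a). It does not depend on $\rho$.

Now let $\rho$ be as in the theorem, and suppose that $\rho(\sigma_m)>2^{-m}$ for infinitely many $m$. These values of $m$ generate an infinite pattern $P$ with $\tau_{i+1}\delta_i\ge\sigma_{m_i}$, so \eqref{eq:good} holds. By Lemma \ref{lem:class}, its problem lies in $\cP(\rho)$. This contradicts Step 2. Thus $\rho(\sigma_m)\le2^{-m}$ for all large $m$, and Proposition \ref{pro:mod}(a) gives $\rho\le\rho_0$ near $0$.
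\end{proof}

\subsection{The characterization}

For a family $\cR$ of moduli, write $\cP(\cR)\coloneqq\bigcup_{\rho\in\cR}\cP(\rho)$.

\begin{theorem}[\bf Main result]\label{the:main}
Let $\cR$ be a nonempty family of moduli and let $n\ge3$. The following are equivalent.
\begin{enumerate}
\item Some local method solves all test problems in $\R^n$ that belong to $\cP(\cR)$.
\item The family $\cR$ is dominated.
\item There is a schedule with $\sum_k\eta_k\rho(\eta_k)<\infty$ for every $\rho\in\cR$.
\item There is a schedule for which the means $(\overline y_k)$ of Algorithm \ref{alg:main} converge to a solution of every problem in $\cP(\cR)$, in every dimension, for all $x_0\in X$ and all $\alpha,\lambda$ satisfying Assumption \ref{assu:par}(b).
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{the:implicit} shows that (a) implies (b).

Let $\rho_0$ dominate $\cR$. Choose positive integers $N_1<N_2<\cdots$ with $\rho_0(1/N_i)\le2^{-i}$. Let $(\eta_k)$ take the value $1/N_i$ exactly $N_i$ times, for $i=1,2,\dots$ in turn. This is a schedule and $\sum_k\eta_k\rho_0(\eta_k)\le1$, which proves (c).

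Theorem \ref{the:conv} shows that (c) implies (d). Finally, (d) implies (a) because Algorithm \ref{alg:main}, with $\alpha=0$ and $\lambda=1/4$, is a local method whose parameters are admissible for all test problems.
\end{proof}

\begin{remark}
The family of all moduli is not dominated, since $\sqrt{\rho_0}$ is a modulus that is not $O(\rho_0)$. Much smaller families fail too. For example, a H\"older bound that holds only along a sequence of scales is not enough for any method. To see this, given $\rho_0$, put
\[
\rho(s)^2\coloneqq\sum_{i\ge1}\rho_0(r_i)\min\{1,s/r_i\},
\]
where $r_1>s_1>r_2>s_2>\cdots$ tend to $0$ and are chosen as follows. Take $s_i$ so small that the first $i$ terms at $s=s_i$ total at most $s_i^{2/3}/2$. Then take $r_{i+1}$ with $\rho_0(r_{i+1})\le2^{-i-1}s_i^{2/3}$. We obtain $\rho(s_i)\le s_i^{1/3}$ for all $i$, while $\rho(r_i)/\rho_0(r_i)\to\infty$.
\end{remark}

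With a third level, the same condition governs the weaker goal of approaching the solution set.

\begin{corollary}[\bf Trilevel problems]\label{cor:tri}
The conditions of Theorem \ref{the:main} hold if and only if there is a deterministic method with the following property. For every problem in $\cP(\cR)$ and every monotone Lipschitz $G\colon\Omega\to\R^n$, the distance from its outputs to the solution set of \textup{VIP}$(G,S)$ tends to zero. The method is given $X$, $\Omega$ and the Lipschitz constants, and uses finitely many evaluations of $F,H,G$ per output.
\end{corollary}
\begin{proof}
For $G(x)=x$ the solution is unique, so such a method gives (a).

Conversely, let $\rho_0$ dominate $\cR$. For $k\ge1$, put $\eta=1/k$ and $\varepsilon=\sqrt{\rho_0(\eta)}$. Run $k^2$ steps of Algorithm \ref{alg:main} with $\alpha=0$, constant regularization $\eta$, and $H+\varepsilon G$ in place of $H$. One stepsize is admissible for all $k$. Let $z_k$ be the plain mean of this run. Summing \eqref{eq:E2} gives
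\[
\inner{F(x)+\eta H(x)+\eta\varepsilon G(x)}{z_k-x}\le\frac{D_X^2\eta^2}{2\lambda}\qquad\text{for all } x\in X.
\]
First, $\Gap(z_k,F,X)=O(\eta)$, so $\dist(z_k,Q)=O(\varepsilon^2)$. Next, taking $x\in Q$ gives $\Gap(z_k,H,Q)\le O(\eta+\varepsilon)$. Finally, taking $x\in S$ and using \eqref{eq:HS} gives $\Gap(z_k,G,S)\le O(\eta/\varepsilon+\varepsilon)$. All these bounds tend to zero, because $\eta=O(\varepsilon^4)$ by \eqref{eq:mod}. By Minty's lemma, every cluster point of $(z_k)$ solves VIP$(G,S)$.
\end{proof}

\section{Convergence without an error bound in the exceptional dimensions}\label{sec:dim}

The range $2\le d\le n-1$ in Theorem \ref{the:implicit} cannot be enlarged. The method that shows this is meant as an existence proof and is not efficient.

\begin{theorem}\label{the:dim}
There is a deterministic method, using finitely many evaluations of $F$ and $H$ per output, that converges to $x^*\coloneqq P_S(0)$ on every problem with $\dim Q\in\{0,1,n\}$. In particular, it converges on every problem with $n\le2$.
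\end{theorem}
\begin{proof}
Fix a dense sequence $(a_j)$ in $X$. By Minty's lemma, the compact sets
\[
K_k\coloneqq\{x\in X\mid\inner{F(a_j)}{x-a_j}\le0\text{ for all }j\le k\}
\]
decrease to $Q$, and so converge to $Q$ in the Hausdorff metric. If the points $a_j$ with $j\le k$ and $F(a_j)=0$ affinely span $\R^n$, let $C_k$ be their convex hull. Otherwise let $C_k$ be a segment joining two points of $K_k$ at maximal distance. In both cases $C_k\subset K_k$. Put
\[
\omega_k\coloneqq\max_{x\in K_k}\dist(x,C_k),\qquad\varepsilon_k\coloneqq\sqrt{\omega_k}+1/k .
\]
Let $z_k$ solve the strongly monotone problem VIP$(H+\varepsilon_k\mathrm{Id},C_k)$. The method outputs a point within $1/k$ of $z_k$, obtained by finitely many steps of the contractive projection iteration.

If $\dim Q=n$, then $F$ vanishes on the interior of $Q$. So the first rule eventually applies and $C_k\to Q$ from inside. Otherwise $Q$ is a point or a segment, and the second rule always applies. Every subsequential limit of the pair of endpoints of $C_k$ then realizes the diameter of $Q$, so again $C_k\to Q$. In both cases $\omega_k\to0$. Passing to the limit in the inequality defining $z_k$ shows that its cluster points lie in $S$. We may therefore assume that $S$ is not a singleton.

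Let $x_k^*\coloneqq P_{C_k}(x^*)$, so that $\norm{x_k^*-x^*}\le\omega_k$. We claim that
\begin{equation}\label{eq:omega}
\inner{H(x_k^*)}{x_k^*-z_k}\le O(\omega_k).
\end{equation}
If $\dim Q=n$, then eventually $z_k\in Q$, and \eqref{eq:omega} follows from $\inner{H(x^*)}{x^*-z_k}\le0$. Otherwise $S\subset Q$ are nondegenerate segments with a common unit direction $e$. The function $\inner{H(\cdot)}{e}$ vanishes on the relative interior of $S$, and hence at $x^*$. Both endpoints of $Q$ are within $\omega_k$ of $C_k$, so $C_k$ has a unit direction $e_k=e+O(\omega_k)$. Since $x_k^*-z_k$ is parallel to $e_k$, we again get \eqref{eq:omega}.

By monotonicity and \eqref{eq:omega},
\[
0\le\inner{H(z_k)+\varepsilon_kz_k}{x_k^*-z_k}\le O(\omega_k)+\varepsilon_k\inner{z_k}{x_k^*-z_k}.
\]
As $\omega_k/\varepsilon_k\to0$, each cluster point $z\in S$ satisfies $\inner z{x^*-z}\ge0$. Hence $\norm z\le\norm{x^*}$, and so $z=x^*$.
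\end{proof}

\section{Conclusions}\label{sec:concl}

The series $\sum_k\eta_k\rho(\eta_k)$ decides whether IneIREG converges on an error-bound class. From dimension three on, the existence of one schedule making this series finite decides whether any local method converges on a family of such classes. Adaptivity, randomization, memory and higher derivatives do not enlarge the collection of families that can be solved.

These are worst-case statements about classes. An individual problem may be easy for other reasons, such as uniqueness of its solution. We have not determined the exact schedule threshold for H\"older error bounds of order $1\le\cM<2$, for which Theorem \ref{the:conv} gives the sufficient condition $b>2/3$.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:moreau}
Let $g\colon\R^n\to\R$ be convex. Let $f(x)\coloneqq\min_p\{g(p)+\frac12\norm{x-p}^2\}$, with minimizer $p(x)$. Then $f$ is convex with $1$-Lipschitz gradient, and it has the same infimum and minimizers as $g$. The map $p$ is continuous and $x-p(x)\in\partial g(p(x))$. If a convex function $\widetilde g\colon\R^n\to\R$ equals $g$ on an open set $U$, then its envelope $\widetilde f$ equals $f$ on the open set $p^{-1}(U)$.
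\end{lemma}
\begin{proof}
All but the last assertion are standard properties of the Moreau envelope \cite[Chapters 12 and 16]{BauCom}. If $p(x)\in U$, then $p(x)$ is a local minimizer of the convex function $\widetilde g+\frac12\norm{x-\cdot}^2$. It is therefore a global minimizer, and $\widetilde f(x)=f(x)$.
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\psi_t$ in \eqref{eq:psi} is convex, nonnegative and $1$-Lipschitz, and it vanishes exactly at $t$. Moreover:
\begin{enumerate}
\item $\psi_t(r)\ge(r-t)^2/8$ whenever $|r-t|\le2$.
\item If $t$ is irrational, then $\psi_t(r)=o(|r-t|)$ as $r\to t$.
\item For every $\varepsilon>0$ there is a rational $t'\in(0,1)$ such that $\psi_{t'}(r)=\psi_t(r)$ whenever $|r-t|\ge\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertions follow from the definition and $\bigcap_jI_j(t)=\{t\}$.

(a) For $r\ne t$, choose $j\ge0$ with $|r-t|/4<2^{-j}\le|r-t|/2$. Then $\dist(r,I_j(t))\ge|r-t|/2$.

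(b) An irrational $t$ is interior to every $I_J(t)$. For $r\in I_J(t)$ the terms with $j\le J$ vanish, so $\psi_t(r)\le2^{-J}|r-t|$.

(c) Choose $J\ge0$ with $2^{-J}\le\varepsilon/2$, and a rational $t'$ interior to $I_{J+2}(t)$. The terms with $j\le J+2$ are the same for $t$ and $t'$. If $|r-t|\ge\varepsilon$, the term with $j=J$ is at least $2^{-J-1}|r-t|$. Since $|r-t'|\le2|r-t|$, every term with $j>J+2$ in either supremum is at most $2^{-J-2}|r-t|$. So the two suprema agree.
\end{proof}

\end{document}
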